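# On-line Set Cover Can Be Easy While Picking a Winner Is Hard, or When Murphy's Law Wins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two problems are called on-line set cover. One asks to cover every arriving element cheaply. The other, picking winners, asks to cover many elements on arrival within a budget. Both have competitive ratio $O(\log n\log m)$ for $n$ sets and $m$ elements. We show that on a fixed, known set system their ratios can be exponentially far apart. For every $\varepsilon>0$ there are weighted systems, with exponentially many sets, on which covering has a deterministic $O(\log m)$-competitive algorithm, while every randomized algorithm for picking winners has ratio at least $m^{1/3-\varepsilon}$. The same lower bound holds for building a dual solution whose variables are fixed on arrival.

The exponent $1/3$ is optimal. When the budget bounds the expected cost, a covering ratio of $\alpha$ implies a ratio of $\tilde O(\min\{(\alpha^2m)^{1/3},\sqrt m\})$ for picking winners, and $\tilde O(\alpha^2)$ for unit costs. Both bounds are tight up to a factor $m^\varepsilon$. All results concern oblivious adversaries and unrestricted running time.

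## 1 Introduction

### 1.1 The Problem

A *set system* consists of a universe $U$ of $m\ge2$ elements and a family $F$ of $n$ sets that cover $U$. Each set $S$ has a cost $c(S)>0$, and $W$ denotes the ratio of the largest cost to the smallest. The system is known in advance. An oblivious adversary presents distinct elements one at a time, and all decisions are irrevocable. We compare three problems on the same system.

- **The cover problem.** The algorithm buys sets so that each element is covered when it arrives. It minimizes its cost.
- **The winner problem.** The algorithm is given a budget $B$ that bounds its expected cost. It earns one unit for each element lying in a set bought no later than the element's arrival. It competes with the best family of cost at most $B$.
- **The dual problem.** The algorithm gives each element $e$ a value $y_e\ge0$ on arrival, keeping $\sum_{e\in S}y_e\le c(S)$ for every $S$. It maximizes $\sum_e y_e$.

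Let $\alpha$, $\beta$ and $\gamma$ be the best randomized competitive ratios for these problems, with no additive constant and no limit on running time. We ask whether a small $\alpha$ forces $\beta$ and $\gamma$ to be small. That is, can an investor who knows how to serve all customers competitively also choose which customers to serve?

The budget is taken in expectation to exclude a trivial separation. Adding $U$ as a set of cost 2 to a unit-cost system makes $\alpha\le2$, but changes nothing under a strict budget of 1. Our lower bounds apply to strict budgets as well.

### 1.2 Related work

Awerbuch, Azar and Fiat [AAF] introduced the winner problem, with unit costs and a strict limit of $k$ sets; see also [AAFL96]. Their multiple random threshold algorithm, MRT, is $O(\log n\log m)$-competitive. Buchbinder, Naor, Ravi and Singh [BNRS12] extended the problem to matroids.

Alon et al. [AAABN09] obtained the ratio $O(\log n\log m)$ for the cover problem. Recent lower bounds for randomized algorithms appear in [DN26, Lev26]. The primal-dual method of Buchbinder and Naor [BN09] solves the fractional cover problem and the dual problem together, within $O(\log n)$. Another general method for fractional covering is given in [KMPS26].

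Kesselheim, Molinaro, Patton and Singla [KMPS25] reduce the cover problem to the winner problem with a strict budget, losing a factor $O(\log m)$. Their algorithms for convex objectives are built on this reduction. To our knowledge, neither a converse nor a polynomial separation was known. The bounds in terms of $\log n$ do not decide the matter, since $n$ can be exponential in $m$.

Learning theory suggests that a converse should hold. Learning from data that some hypothesis fits perfectly implies learning from arbitrary data, both on-line [BPS09] and in many statistical models [HKLM22].

We borrow several ideas. Section 2 uses the exponential updates of [BN09], the enumeration of mistake sequences from [BPS09], and a greedy decomposition like the one for universal set cover [JLNRS05]. In Section 3 the adversary halves the surviving candidates in each round, as in [AAF]. The set system there resembles a random tree code, and the score used to decode it resembles Fano's metric [Fan63].

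### 1.3 Our results

The main result is that the converse fails by a polynomial factor.

**Theorem 1.1** *For every $\varepsilon>0$ there are weighted set systems with arbitrarily large $m$ on which:*

- *The cover problem has a deterministic $O_\varepsilon(\log m)$-competitive algorithm.*
- *The winner problem has ratio $\beta\ge m^{1/3-\varepsilon}$.*
- *The dual problem has ratio $\gamma\ge m^{1/3-\varepsilon}$.*

Thus two general approaches to on-line covering can miss an exponentially better ratio. One is the reduction to the winner problem. The other is the primal-dual method with each dual variable fixed when its element arrives.

We also determine how large the gap can be.

**Theorem 1.2**

*(a) Every set system satisfies*
$$\beta,\gamma=O\left(\min\{\alpha^2W,\ (\alpha^2m)^{1/3},\ \sqrt m\}\cdot\log^3m\right).$$
*For unit costs, the ratio $O(\alpha^2\log^3m)$ is achievable for the winner problem even with a strict limit of $k$ sets.*

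*(b) For every $\varepsilon>0$ and $0\le\mu\le1/4$ there are systems with arbitrarily large $m$ and*
$$\alpha\le m^{\mu+\varepsilon},\qquad W\le m^{(1-4\mu)/3+\varepsilon},\qquad \beta\ge m^{(1+2\mu)/3-\varepsilon}.$$
*For $\mu=1/4$ one can take unit costs and budget 1.*

So each of the three bounds on $\beta$ is tight up to an arbitrarily small power of $m$. In the unit-cost setting of [AAF], the worst possible gap is quadratic.

A polynomial gap remains when one set contains almost all the arriving elements.

**Theorem 1.3** *For every fixed $0<\delta<1$ there are weighted systems with arbitrarily large $m$ that have a deterministic $O(\delta^{-2}\log^3m)$-competitive cover algorithm, and a budget $B$ and an input distribution such that:*

- *On every input, one set of cost $B$ contains at least a $1-\delta$ fraction of the arriving elements.*
- *An on-line algorithm of expected cost $\rho B$ covers on arrival an expected fraction of at most $\rho\, m^{-1/4+o(1)}$.*

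Finally, the gap becomes subpolynomial if the cover algorithm can handle weighted groups of elements. A *linear request* is an inequality $\sum_e a_e\sum_{S\ni e}x_S\ge1$ with a nonzero vector $a\ge0$. An algorithm for linear requests satisfies each one on arrival by increasing real variables $x_S\ge0$, which have no upper bounds. It pays $\sum_S c(S)x_S$.

**Theorem 1.4** *If a set system has an $\alpha'$-competitive algorithm for linear requests, where $2\le\alpha'\le m$, then $\beta,\gamma\le\exp(O(\sqrt{\log\alpha'\log m}))$.*

Section 2 proves Theorems 1.2(a) and 1.4. Section 3 constructs the set systems and proves the other statements.

## 2 Algorithms and their analysis

### 2.1 Basic definitions

Let $w(e)$ be the cost of a cheapest set containing $e$. Write $y(S)=\sum_{e\in S}y_e$, with $y_e=0$ for elements that have not arrived.

We use the following form of the procedure of [BN09], and call it PD. It has a cap $\pi\in(0,\infty]$ and two lists of sets, of lengths at most $N_1$ and $N_2$. Sets may be appended between arrivals, and each element must lie in a listed set when it arrives. For an entry $S$ of list $i$, let $\hat y(S)$ be the sum of $y_e$ over the elements of $S$ that arrived after the entry was made. Put
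$$x_S=\frac{\exp(\hat y(S)/c(S))-1}{mN_i},\qquad z_e=\sum_{\text{entries }S\ni e}x_S.$$
When $e$ arrives, PD raises $y_e$ from zero until $z_e\ge1$ or $y_e=\pi$. No $x_S$ exceeds 1, so each entry of list $i$ satisfies
$$\hat y(S)\le c(S)\ln(1+mN_i).\tag{1}$$

**Lemma 2.1** *Let $\Lambda\ge1$. Suppose that for every cap and every input, PD ends with $y(S)\le\Lambda c(S)$ for all $S\in F$. Then $\gamma\le2\Lambda$ and $\beta=O(\Lambda\log m)$.*

**Proof:** While $y_e$ grows, the fractional cost $\sum_Sc(S)x_S$ grows at rate at most $z_e+2/m\le2$. For $\pi=\infty$ the vector $x$ is a fractional cover. By weak duality, $2\sum_ey_e$ is at least the dual optimum. As $y/\Lambda$ is feasible, $\gamma\le2\Lambda$.

For the winner problem, choose $D$ uniformly among the powers of two in $[1,m]$, and set $\pi=2\Lambda B/D$. Let $\bar z_e$ be the value of $\min(1,z_e)$ just after $e$ is processed. Stop once $\sum_e\bar z_e\ge D/2$. The fractional cost is at most $\pi(D/2+3)\le7\Lambda B$.

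Buy each entry $S$ when $x_S$ passes an independent uniform threshold in $[0,1]$. Then $e$ is covered on arrival with probability at least $\bar z_e/2$. Running this scheme with probability $1/(7\Lambda)$, and otherwise buying nothing, meets the budget.

If the optimal profit is positive, it lies in $[D,2D)$ with probability $\Omega(1/\log m)$. Consider that case, and a run that is not stopped. The elements covered by the optimum have total value at most $\Lambda B$, so at most $D/2$ of them reach the cap. The others have $\bar z_e=1$. Hence $\sum_e\bar z_e$ reaches $D/2$, and the expected profit is $\Omega(D/\Lambda)$. ■

### 2.2 Two small families of sets

Fix $V\ge1$. Call $e\in S$ *expensive for $S$* if $w(e)\ge c(S)/V$, and *cheap for $S$* if $w(e)\le c(S)/V$.

**Lemma 2.2** *There is $F_1\subseteq F$ with $|F_1|\le m(m+1)^{2\alpha V}$ such that the expensive elements of each $S\in F$ can be covered from $F_1$ at cost at most $2\alpha(1+\ln m)c(S)$.*

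**Proof:** Fix an $\alpha$-competitive cover algorithm, and let $p_T(\sigma)$ be the probability that it buys $T$ on input $\sigma$. These probabilities do not decrease when $\sigma$ is extended. Let
$$H(\sigma)=\Big\{e:\sum_{T\ni e}p_T(\sigma)\ge1/2\Big\}.$$
A greedy cover costs at most $1+\ln m$ times any fractional cover [Chv79]. So $H(\sigma)$ has a cover by at most $m$ sets of cost at most $2(1+\ln m)\sum_Tc(T)p_T(\sigma)$. Let $F_1$ contain one such cover for each $\sigma$ of length at most $2\alpha V$.

Given $S$, start with the empty sequence $\sigma$. While an expensive element of $S$ lies outside $H(\sigma)$, append one to $\sigma$. The algorithm must cover it, so its expected cost rises by at least $c(S)/(2V)$. All of $\sigma$ lies in $S$, so the expected cost never exceeds $\alpha c(S)$. The process therefore ends within $2\alpha V$ steps, and the cover of the final $H(\sigma)$ is as required. ■

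**Lemma 2.3** *If $V\le m$, there is $F_2\subseteq F$ with $|F_2|=O(m^3)$ such that the cheap elements of each $S\in F$ can be covered from $F_2$ at cost at most $3\sqrt{m/V}\,c(S)$.*

**Proof:** Include a cheapest set for each element. This handles every $S$ with $c(S)>\sum_{e\in S}w(e)$.

Every other $S$ has $w(e)\le c(S)\le m\,w(e)$ for some $e$. Grouping these sets by $\lceil\log_2c(S)\rceil$ therefore gives $O(m\log m)$ classes. Within each class, keep selecting sets that add at least $\sqrt{mV}$ elements to the union of those selected from the class. At most $\sqrt{m/V}$ sets are selected per class. Add them to $F_2$.

The selected sets in the class of $S$ cost at most $2\sqrt{m/V}\,c(S)$, and they miss fewer than $\sqrt{mV}$ elements of $S$. Each missed cheap element can be covered for at most $c(S)/V$. ■

### 2.3 The Analysis

**Proof of Theorem 1.2(a):** Run PD with the lists $F_1$ and $F_2$, both given at the start. By (1) and the last two lemmas, Lemma 2.1 applies with
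$$\Lambda=O\big(\alpha^2V\log^2m+\sqrt{m/V}\log m\big).$$
For $V=W$ every element of every set is expensive, so $F_2$ and the second term can be dropped. For $V=1$ every element is cheap, so $F_1$ and the first term can be dropped. If $\alpha\le m^{1/4}$, the choice $V=(m/\alpha^4)^{1/3}$ gives the middle bound. Otherwise the middle bound follows from $\sqrt m\le(\alpha^2m)^{1/3}$.

For unit costs take $V=1$. Any $k$ sets are covered by $O(k\alpha\log m)$ sets of $F_1$. So the best $k$ sets of $F_1$ earn an $\Omega(1/(\alpha\log m))$ fraction of the optimum. Running MRT on $F_1$ loses a further factor $O(\log|F_1|\log m)=O(\alpha\log^2m)$. ■

### 2.4 Linear requests

**Proof of Theorem 1.4:** By taking expectations we may assume that the given algorithm is deterministic. Put
$$d=\Big\lceil\sqrt{\log m/\log\alpha'}\Big\rceil,\quad Q=\lceil m^{1/d}\rceil,\quad N_1=3mQ^d4^Q,\quad g_j=(5\alpha')^j\ln(1+mN_1).$$
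Arrange the arrival positions $1,\dots,Q^d$ in a $Q$-ary hierarchy whose level $j$ intervals have length $Q^j$. Positions beyond the end of the input are empty. We run PD with one list, which starts with a cheapest set for each element.

Let $I$ be an interval of level $j\ge1$ with children $I_1,\dots,I_Q$. For each vector $(q_1,\dots,q_Q)$ of nonnegative integers with sum $Q$, simulate a separate copy of the given algorithm, with variables $x'$. When $I_i$ ends, give this copy the request
$$\sum_{e\text{ arriving in }I_i}y_e\sum_{S\ni e}x'_S\ \ge\ \frac{q_ig_j}{2Q},$$
unless $q_i=0$ or all the coefficients vanish.

By passing to a basic solution, replace the copy's new purchase with one that uses at most $m$ sets, costs no more, and covers each element at least as much. Append those sets to the list. There are at most $4^Q$ copies per interval, so the list has at most $N_1$ entries.

Let $y_I(S)$ be the part of $y(S)$ that arrives in $I$. We claim that $y_I(S)\le g_jc(S)$ for every $S$ and every interval $I$ of level $j$. For $j=0$ this follows from (1) applied to the cheapest sets.

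Suppose the claim holds at level $j-1$ and fails for $I$ and $S$ at level $j$. Rounding down shows that some vector $q$ satisfies $q_ig_j/(2Q)\le y_{I_i}(S)/c(S)$ for all $i$. Setting $x'_S=1/c(S)$ meets all requests of that copy, so the copy spends at most $\alpha'$.

By induction, a unit of cost spent on request $i$ contributes at most $g_{j-1}$ to that request. By (1), it contributes at most $g_0$ to all later requests together. The right-hand sides sum to $g_j/2$. Hence $g_j/2\le2\alpha'g_{j-1}$, a contradiction.

Lemma 2.1 now applies with $\Lambda=g_d=(5\alpha')^d\cdot O(Q+\log m)$, which gives the theorem. ■

## 3 The lower bounds

The construction is based on a binary tree whose nodes hold random groups of elements. A large set follows a path and keeps a random part of each group on it. Which part it keeps depends on later steps of the path.

In the winner problem the adversary presents whole groups, and these reveal nothing about the later steps. In the cover problem the optimum must pay for everything presented. If the adversary stays inside one large set, its choice of elements reveals the later steps. If it mixes several large sets, the places where their paths branch pay for the algorithm's uncertainty.

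### 3.1 The set system

The parameters are integers $K\ge2$ and $h,G,M,\Delta\ge1$, reals $0<p<1$, $0<t\le1$ and $\lambda>0$, and costs $G=c_0\le c_1\le\dots\le c_h$. Put
$$r=K^h,\qquad m=rM,\qquad p_0=G/M,\qquad \kappa=\max_{1\le j\le h}\sum_{\ell<j}c_\ell/c_j.$$
We let $r$ tend to infinity and assume
$$p\exp(t)+(1-p)\exp(-t\lambda)\le1,\qquad \lambda(\Delta-1)\le1/2,\qquad G\ge6r/t,\tag{2}$$
$$rp_0\le1/6,\qquad m(rp_0)^{\Delta+1}\le r^2,\qquad 1/r\le p^h\le1-1/r,\qquad m\le r^5.\tag{3}$$
Section 3.5 gives two choices that meet these conditions.

The universe consists of disjoint *blocks* $U_1,\dots,U_r$ of size $M$. Arrange $[r]$ in a $K$-ary hierarchy whose level $\ell$ intervals have length $K^\ell$.

- A *label* is a pair $s=(I,v)$, where $I$ is an interval of the hierarchy and $v$ is a binary string of length $\max I$. If $I$ has level $\ell$, then $s$ has level $\ell$ and cost $c(s)=c_\ell$. Each level has at most $2^{r+1}$ labels.
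- For an interval $I'\subseteq I$ of the hierarchy, the *restriction* $s|I'$ consists of $I'$ and the first $\max I'$ bits of $v$.
- A *cell* is a label of level 0. The cells of $s$ are the labels $s|\{b\}$ with $b\in I$.

For each label $s=(I,v)$ and each $e\in U_b$ with $b\in I$, toss an independent coin $Z(s,e)$. It succeeds with probability $p_0$ if $s$ is a cell, and with probability $p$ otherwise. Put $e$ in $T_s$ if $Z(s|I',e)$ succeeds for every interval $I'$ of the hierarchy with $b\in I'\subseteq I$. In particular,
$$T_s\cap U_b\subseteq T_{s|I'}\quad\text{whenever }b\in I'\subseteq I.\tag{4}$$
For $v\in\{0,1\}^r$, write $T(v)$ for the set of the label $([r],v)$. The cells of $v$ are the cells of this label, and $C_b(v)$ is the set of its cell in block $b$. Note that $C_b(v)$ depends only on the first $b$ bits of $v$.

The family $F$ consists of:

- the singletons, at cost 1;
- the blocks, at cost $G$;
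- the *path sets* $T_s$, for labels $s$ of level at least 1, at cost $c(s)$.

### 3.2 Properties of the system

Each statement in this subsection holds with probability $1-o(1)$ over the coins.

**Lemma 3.1** *For all $v,v'\in\{0,1\}^r$:*

1. *$G/2\le|C_b(v)|\le2G$ for every $b$.*
2. *If $v$ and $v'$ first differ at position $b_0$, then $\sum_{b\ge b_0}|C_b(v)\cap C_b(v')|\le2G$.*
3. *$|T(v)|\ge p^hrG/2$, and at most $2(1-p^h)rG$ elements of $\bigcup_bC_b(v)$ lie outside $T(v)$.*

**Proof:** The four quantities are sums of independent indicators. Their means are $G$, at most $rp_0G\le G$, $p^hrG\ge G$, and $(1-p^h)rG\ge G$. By Chernoff's bounds, each upper bound fails with probability at most $\exp(-G/3)$ and each lower bound with probability at most $\exp(-G/8)$. There are $O(4^r)$ upper bounds and $O(2^r)$ lower bounds, and $G\ge6r$. ■

**Lemma 3.2** *Take any $L\le r$ labels. Let $\deg(e)$ be the number of distinct cells $u$ of these labels with $e\in T_u$. Then*
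$$\sum_{e\in U}(\deg(e)-\Delta)^+\le4Lr.$$

**Proof:** Extending a label to level $h$ only adds cells, so it suffices to consider $L\ge1$ strings of length $r$. The variables $\deg(e)$ are independent, and $\Pr[\deg(e)=j]\le(Lp_0)^j/j!$. Since $Lp_0\le1/6$,
$$E\exp((\deg(e)-\Delta)^+)\le1+\sum_{j>\Delta}\frac{3^{j-\Delta}(Lp_0)^j}{j!}\le1+3(Lp_0)^{\Delta+1}.$$
By (3), $m(Lp_0)^{\Delta+1}\le Lr$. So the sum in the lemma has exponential moment at most $\exp(3Lr)$, and exceeds $4Lr$ with probability at most $\exp(-Lr)$. Take a union bound over the $2^{Lr}$ choices of strings and over $L$. ■

For $R\subseteq U$ and a label $s=(I,v)$ of level at least 1, define the *evidence*
$$\mathrm{ev}_R(s)=\max_{J\subseteq I}\ \sum_{b\in J}\Big(|R\cap T_s\cap U_b|-\lambda\,\big|(R\cap T_{s|\{b\}})\setminus T_s\big|\Big).$$
An element of a cell of $s$ thus counts for $s$ if it lies in $T_s$, and against $s$ otherwise. A list of distinct elements *flags* $s$ if $\mathrm{ev}_R(s)\ge c(s)$ for some prefix $R$ of the list.

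**Lemma 3.3** *For every list of $N$ distinct elements, the labels that it flags have total cost at most $6N\ln m/t$.*

**Proof:** Fix a list with $N\ge1$ and a level $\ell\ge1$, and condition on all coins of lower levels. Whether a level $\ell$ label $s$ is flagged now depends only on the coins $Z(s,\cdot)$. So these events are independent for different $s$.

For a fixed prefix and a fixed $J$, the sum defining the evidence has one independent term for each element counted. A term equals 1 with probability at most $p$, and equals $-\lambda$ otherwise. By (2) and Markov's inequality, the sum reaches $c_\ell$ with probability at most $\exp(-tc_\ell)$. Hence $s$ is flagged with probability at most $m2^r\exp(-tc_\ell)$.

Let $X_\ell$ be the total cost of the flagged labels of level $\ell$. Since $tc_\ell\ge6r$, for large $r$ we have
$$E[\exp(tX_\ell/2)\mid\text{lower levels}]\le\exp\big(2^{r+1}\,m2^r\exp(-tc_\ell/2)\big)\le\exp(1/h).$$
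Conditioning level by level gives $E\exp(t\sum_\ell X_\ell/2)\le3$. The list therefore violates the lemma with probability at most $3m^{-3N}$. Sum over the at most $m^N$ lists and over $N$. ■

From now on the coins are fixed so that Lemmas 3.1–3.3 hold.

### 3.3 The cover algorithm

The algorithm keeps a list $R$ of *misses*, the elements that arrive outside all sets bought so far. On a miss $e$ it does the following.

1. Buy $\{e\}$ and append $e$ to $R$.
2. Buy the block of $e$ if it now contains $G$ misses.
3. Buy every path set $T_s$ with $\mathrm{ev}_R(s)\ge c(s)$ that has not yet been bought.

**Theorem 3.1** *This algorithm is $O((1+K\kappa+\lambda)\log m/t)$-competitive.*

Fix an input and an optimal cover, of cost $\mathrm{OPT}$. Let $\mathcal O$ be the set of labels of its path sets, and let $c(\mathcal O)$ be their total cost. The blocks cover $U$ at cost $rG$, so $|\mathcal O|\le r$.

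Let $u$ be a cell of some label in $\mathcal O$. Its *owner* is the label $s$ of highest level such that $u$ is a cell of $s$, and $s$ is a restriction of every label in $\mathcal O$ that has the cell $u$. The owner exists because $u$ itself meets these conditions. By (4), if $o\in\mathcal O$ has the cell $u$, then
$$T_o\cap T_u\subseteq T_{\mathrm{owner}(u)}.\tag{5}$$

**Lemma 3.4** *The distinct owners have total cost at most $(1+K\kappa)\,c(\mathcal O)$.*

**Proof:** Let $L_\ell$ be the number of labels in $\mathcal O$ of level above $\ell$. The binary trie of their strings has at most $L_\ell$ branching nodes.

Suppose that $s=(I,v)\notin\mathcal O$ has level $\ell$ and owns $u$. Then all labels of $\mathcal O$ with the cell $u$ have level above $\ell$. By the maximality of $s$, two of them have different restrictions to the parent interval $I^+$ of $I$. Their strings both extend $v$ and first differ at a position in $I^+$.

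The longest common prefix of these two strings is a branching node of the trie. Its length determines $I^+$. Given this node, $s$ is determined by the choice of $I$ among the $K$ children of $I^+$. So there are at most $KL_\ell$ owners of level $\ell$ outside $\mathcal O$. Finally, $\sum_\ell L_\ell c_\ell\le\kappa\,c(\mathcal O)$. ■

**Proof of Theorem 3.1:** Let $N$ be the final number of misses. Steps 1 and 2 cost at most $N$ each. Step 3 costs at most $6N\ln m/t$ by Lemma 3.3. It remains to bound $N$.

Let $N_0$ count the misses outside the path sets of $\mathcal O$. The optimum covers them with singletons and blocks, and no block has more than $G$ misses. Thus $N_0\le\mathrm{OPT}-c(\mathcal O)$.

For an owner $s$, let $D_s$ count the pairs $(e,u)$ in which $s$ owns $u$ and $e$ is a miss in $T_u\setminus T_s$. Define $\deg$ as in Lemma 3.2 for the labels $\mathcal O$. Over all owners, a miss $e$ occurs in at most $\deg(e)$ pairs. If it lies in a path set of $\mathcal O$, then by (5) it occurs in at most $\deg(e)-1$. Since $4r|\mathcal O|\le c(\mathcal O)$, Lemma 3.2 gives
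$$\sum_sD_s\le(\Delta-1)N+N_0+4r|\mathcal O|\le(\Delta-1)N+\mathrm{OPT}.\tag{6}$$

For each miss $e$ in a path set of $\mathcal O$, choose $o\in\mathcal O$ with $e\in T_o$. Assign $e$ to the owner $s$ of the cell of $o$ in the block of $e$. By (5), $e\in T_s$. Let $n_s$ be the number of misses assigned to $s$.

If $s$ has level 0, then $n_s\le G=c(s)$. Otherwise, if $n_s>0$, consider the moment just before the last miss assigned to $s$. The set $T_s$ has not been bought, so its evidence is below $c(s)$. Taking for $J$ the blocks of the cells that $s$ owns shows that the evidence is at least $n_s-1-\lambda D_s$. In all cases,
$$n_s\le2c(s)+\lambda D_s.$$
Sum over the owners, and use Lemma 3.4, (6) and $\lambda(\Delta-1)\le1/2$. We obtain
$$N\le\mathrm{OPT}+2(1+K\kappa)\mathrm{OPT}+N/2+\lambda\,\mathrm{OPT}.$$
Hence $N\le(6+4K\kappa+2\lambda)\mathrm{OPT}$. ■

### 3.4 The winner problem

To obtain the whole range of Theorem 1.2(b), we define the *$a$-fold lift* of the system for an integer $1\le a\le r$. Its universe is $U\times[a]$. It has the sets $\{e\}\times[a]$ at cost 1. For every block or path set $S$ and every map $\zeta:U\to[a]$, it also has the set
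$$S^\zeta=\{(e,\zeta(e)):e\in S\}\quad\text{at cost }c(S)/a.$$
The 1-fold lift is the original system.

The lift multiplies the cover ratio by at most $a$. To see this, run the cover algorithm on first coordinates, and replace each block or path set that it buys by its $a$ lifts under constant maps. The cost is unchanged. Conversely, any cover in the lift projects to a cover of at most $a$ times its cost.

The hard input is as follows. Choose $v\in\{0,1\}^r$ and $\zeta^*:U\to[a]$ uniformly and independently. In round $b=1,\dots,r$, present the elements $(e,\zeta^*(e))$ with $e\in C_b(v)$, following a fixed order of $U$. By Lemma 3.1, the single set $T(v)^{\zeta^*}$, of cost $c_h/a$, contains at least $p^hrG/2$ of them.

**Lemma 3.5** *On this distribution, the expected profit of any on-line algorithm is at most 7 times its expected cost.*

**Proof:** Fix the algorithm's random choices. A set $\{e\}\times[a]$ earns at most 1. Suppose that $S^\zeta$ is bought at an arrival in round $b$. Condition on the first $b$ bits of $v$ and on the values of $\zeta^*$ seen so far. These determine the purchase and leave the other bits and values uniform.

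We first count the later arrivals whose first coordinate is in $S$. For a block there are at most $2G$. For a path set, extend its string to some $v'\in\{0,1\}^r$. The expected number of rounds $b'\ge b$ for which $v$ and $v'$ agree on the first $b'$ bits is at most 2. Each such round contributes at most $2G$. By Lemma 3.1, all the other rounds contribute at most $2G$ together. So the expected count is at most $6G$.

Each of these arrivals lies in $S^\zeta$ with probability $1/a$. Including the current element, the purchase earns in expectation at most $1+6G/a\le7G/a$. It costs at least $G/a$. Sum over all purchases. ■

Taking the budget $B=c_h/a$, we conclude that the lift has
$$\beta\ge\frac{a\,p^hrG}{14\,c_h}.\tag{7}$$

### 3.5 Choosing the parameters

**Proof of the first two parts of Theorem 1.1:** Fix $0<\varepsilon<1$ and set
$$\Delta=\lceil2/\varepsilon\rceil,\qquad\lambda=\frac1{2\Delta},\qquad p=\frac\lambda6,\qquad t=1,\qquad K=\lceil(2/p)^{1/\varepsilon}\rceil.$$
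Let $h$ grow, and take $G=6r$, $M=G\lceil r^{1+\varepsilon}\rceil$ and $c_\ell=2^\ell G$. Then
$$r^3\le m\le12r^{3+\varepsilon},\qquad\kappa\le1,\qquad(2/p)^h\le r^\varepsilon.$$
The first condition in (2) holds because $p\exp(1)\le\lambda/2$ and $\exp(-\lambda)\le1-\lambda/2$. Also $rp_0\le r^{-\varepsilon}$, so $m(rp_0)^{\Delta+1}\le12r$. The other conditions are immediate for large $r$.

Theorem 3.1 gives the cover ratio $O_\varepsilon(\log m)$. Inequality (7) with $a=1$ gives $\beta\ge r^{1-\varepsilon}/14$, which exceeds $m^{1/3-\varepsilon}$ for large $r$. ■

**Proof of Theorem 1.2(b):** Lift the preceding system with $a=\lfloor r^{3\mu/(1-\mu)}\rfloor\le r$. The lift has between $ar^3$ and $12ar^{3+\varepsilon}$ elements, and
$$\alpha=O_\varepsilon(a\log r),\qquad W\le6r^{1+\varepsilon}/a,\qquad\beta\ge ar^{1-\varepsilon}/14.$$
These give the claimed exponents up to $O(\varepsilon)$, and $\varepsilon$ is arbitrary.

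For $\mu=1/4$ we have $a=r$, and all costs lie in $[1,6r^\varepsilon]$. Resetting them to 1 multiplies the cover ratio by at most $6r^\varepsilon$. By the proof of Lemma 3.5, each purchase earns at most $1+6G/a=37$ in expectation. One set contains at least $r^{2-\varepsilon}$ of the arrivals, so the bound holds with budget 1. ■

**Proof of Theorem 1.3:** Put $\eta=\delta/(4h)$ and set
$$K=2,\quad\Delta=1,\quad p=1-\eta,\quad t=\eta/2,\quad\lambda=4/\eta,\quad G=\lceil6r/t\rceil,\quad M=rG^2,\quad c_\ell=G.$$
Then $p\exp(t)\le1-\eta/4$ and $(1-p)\exp(-t\lambda)\le\eta/4$, so (2) holds. We have $m=r^2G^2=r^{4+o(1)}$, $rp_0=1/G$ and $1-\delta/4\le p^h\le\exp(-\delta/4)$, so (3) holds for large $r$. Since $\kappa=h$, Theorem 3.1 gives the ratio $O(\delta^{-2}\log^3m)$.

Use the distribution of Section 3.4 with $a=1$ and $B=G$. By Lemma 3.1 there are at least $rG/2$ arrivals, and at most $\delta rG/2$ of them lie outside $T(v)$. By Lemma 3.5, an algorithm of expected cost $\rho B$ covers an expected fraction of at most $14\rho/r$. ■

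### 3.6 The dual problem

**Proof of the third part of Theorem 1.1:** We use the first parameter choice of Section 3.5. Choose $v\in\{0,1\}^r$ uniformly. For each $b$, obtain $v^{(b)}$ by keeping the first $b$ bits of $v$ and drawing the others afresh. For $e\in U_b$, let $q_e$ be the conditional probability that $e\in T(v)$ given the first $b$ bits of $v$. Put $\theta=p^h/100$. In round $b$, present the elements of $T(v^{(b)})\cap U_b$ that have $q_e\ge\theta$.

We first bound the on-line value. Given the first $b$ bits of $v$, the decisions in round $b$ are independent of the remaining bits. Since $T(v)$ is a set of cost $c_h$,
$$c_h\ge E\,y(T(v))=\sum_eE[y_eq_e]\ge\theta\,E\sum_ey_e.\tag{8}$$

We next build a large off-line solution. Let $A(v)$ be the union of the sets $T_s$ over the level 1 restrictions $s$ of $([r],v)$. Let $Y$ consist of the presented elements outside $A(v)$. For $e\in U_b$ put
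$$\varphi_e=\Pr_{v,v^{(b)}}\big[e\in T(v^{(b)})\setminus A(v)\big].$$
As functions of the coins of the construction, the $\varphi_e$ are independent and lie in $[0,1]$.

At least half the blocks are not last in their level 1 interval. For such a block, $v$ and $v^{(b)}$ give that interval different labels with probability at least $1/2$. Each of its elements therefore has $E\varphi_e\ge p_0p^h(1-p)/2$. Summing gives $E\sum_e\varphi_e\ge p^hrG/5$. By Chernoff's bound, we may fix the coins so that $\sum_e\varphi_e\ge p^hrG/10$ holds together with Lemmas 3.1–3.3.

Given $v$, an element of $C_b(v)$ lies in $T(v^{(b)})$ with probability $q_e$. So the requirement $q_e\ge\theta$ removes at most $2\theta rG$ elements in expectation. It follows that
$$E|Y|\ge p^hrG/20.$$

A block contains at most $2G$ elements of $Y$. For a path set, extend its string to $v'\in\{0,1\}^r$. If $v'=v$, the set lies in $A(v)$ by (4) and misses $Y$. Otherwise let $b_0$ be the first position where $v$ and $v'$ differ. We count its elements in $Y$ in three parts:

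- Level 1 intervals that end before $b_0$ contribute nothing, by (4).
- Fewer than $K$ other blocks precede $b_0$, and each contributes at most $2G$.
- The blocks from $b_0$ on contribute at most $2G$ together, by Lemma 3.1.

Hence the value $1/(2K+2)$ on $Y$ and zero elsewhere is a feasible dual solution. Comparing its expected total with (8) gives
$$\gamma\ge\frac{p^{2h}r}{4000(K+1)2^h}=\Omega_\varepsilon(r^{1-2\varepsilon}).$$
Since $m\le12r^{3+\varepsilon}$, this exceeds $m^{1/3-\varepsilon}$ for large $r$. ■
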